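# Exact Risk and Model Selection Results for the Polygonal Distribution

Claude

*Autonomous unpublished manuscript*

### Abstract

The polygonal densities are the finite mixtures of triangular densities on the unit interval. We show that the minimax Kullback–Leibler risk over the $g$-component class is $(1+o(1))(g-1)n^{-1}\log\log(n/g^5)$ whenever $2\le g=o(n^{1/5})$, and that it has order $n^{-4/5}$ for larger $g$. A single penalized maximum likelihood (ML) estimator attains all of these risks without knowledge of $g$. We obtain an oracle inequality with leading constant $1+o(1)$ that holds uniformly over the concave densities. We also show that $\log\log n$ per component, with constant one, is the threshold penalty for selecting the number of components consistently in probability.

## 1 Introduction

A piecewise-linear density with free vertices has few parameters, but the vertices can cluster, and so a parameter count need not reflect how hard the density is to estimate. We determine the difficulty exactly for the polygonal distributions of Karlis & Xekalaki (2008).

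Let $f(x;\theta)$ be the triangular density on $[0,1]$ with mode $\theta\in[0,1]$, and let

$$\mathcal F_g=\Big\{\sum_{i=1}^g\pi_if(x;\theta_i):\ \pi_i\ge0,\ \sum_{i=1}^g\pi_i=1,\ \theta_i\in[0,1]\Big\}.$$

These are subsets of the class $\mathcal C$ of continuous concave densities on $[0,1]$. For a non-negative, concave, piecewise-linear $f$, call the maximal intervals of linearity its *edges*. Let $g(f)$ be the number of interior kinks plus the number of endpoints at which $f>0$. Matching kinks and endpoint values shows that a density of this kind lies in $\mathcal F_g$ exactly when $g(f)\le g$.

Given an IID (independent and identically distributed) sample $X_1,\dots,X_n$ from $f_0$, write

$$L(f)=\sum_{j=1}^n\log f(X_j),\qquad K(f_0\|f)=\int f_0\log\frac{f_0}{f},\qquad H^2(f_0,f)=\int\big(f_0^{1/2}-f^{1/2}\big)^2$$

for the log-likelihood, the KL (Kullback–Leibler) divergence, and the squared Hellinger divergence.

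Nguyen & McLachlan (2017) bounded the squared Hellinger error of the ML estimator over $\mathcal F_g$ at the rate $n^{-4/5}$, which also holds over all of $\mathcal C$ (cf. Doss & Wellner (2016)). They proposed a penalty for choosing $g$, and noted two shortcomings: its constants are unknown, and their bound compares two different divergences.

Near-parametric bounds are available for related shape-constrained densities. In Hellinger divergence they carry powers of $\log n$ (Baraud & Birgé, 2016; Kim et al., 2018); see Baraud et al. (2022) for the $\mathcal L_1$ loss. The closest results concern regression. Gao et al. (2020) found the minimax rate $k\log\log(16n/k)$ for monotone signals with $k$ constant pieces, and Shen et al. (2022) found the same rate for convex signals with $k$ linear pieces. Both hold up to unspecified constants. For smooth location mixtures, Gassiat & van Handel (2013) showed that the minimal penalty for strong consistency has order $\log\log n$.

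In this article, we firstly prove a KL oracle inequality with leading constant $1+o(1)$ for penalized ML estimation. It requires neither an upper bound on $g$ nor a positive lower bound on $f_0\in\mathcal C$. Secondly, we show that

$$\inf_{\tilde f}\sup_{f_0\in\mathcal F_g}E\,K(f_0\|\tilde f)=(1+o(1))\,\frac{g-1}{n}\,\log\log\frac{n}{g^5}\qquad(g\ge2,\ n/g^5\to\infty),\tag{1}$$

where the infimum is over all density estimators, and that penalized ML attains this value. Thirdly, we find the growth of the overfitted likelihood ratio and the threshold penalty for selecting $g$. The main idea is that an edge is either cheap to describe or can be deleted at a cost in likelihood that is typically below the penalty.

## 2 Bounds for Concave Densities

Throughout, $c$ is a positive absolute constant that may change between appearances. Fix $f_0\in\mathcal C$, with law $P$, and put

$$\nu(\chi)=\sum_{j=1}^n\chi(X_j)-nP\chi,\qquad h_f=\log(f/f_0),\qquad \kappa(z)=e^z-1-z.$$

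Then $H^2\le K=P\kappa(h_f)$ and $L(f)-L(f_0)=\nu(h_f)-nK(f_0\|f)$.

Every $f\in\mathcal C$ satisfies $2\min\{x,1-x\}\le f(x)\le2$. For any positive concave $f$ on $(0,1)$, the ratio $f(x)/x$ is non-increasing and $f(x)/(1-x)$ is non-decreasing. Thus, in the logit coordinate $\log[x/(1-x)]$, the log-ratio of two such functions is 1-Lipschitz. In that coordinate $P$ has density $p(x)=x(1-x)f_0(x)$, and $\log p$ is 2-Lipschitz. We also have

$$\frac{p(x)}{p(y)}\ge\frac{x^2}{y^2}\quad(x<y),\qquad \frac{p(x)}{p(y)}\le\frac{4x}{y}\quad(x<y\le\tfrac12),\qquad P(p\le z)\le8z,\tag{2}$$

together with the mirror images about $1/2$. The last bound holds because $\int_0^xf_0\le4p(x)$ for $x\le1/2$.

**Lemma 1.** *Let $f\in\mathcal C$, $nH^2(f_0,f)\le r^2$, and $m=np/r^2$. Then $|h_f|^3\le70/m$ where $m\ge70$, and $|h_f|\le\Gamma:=c+\log_+(1/m)$ everywhere. Moreover, $nPh_f^2\le cr^2$ and $K(f_0\|f)\le cH^2(f_0,f)$.*

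*Proof.* Suppose that $|h_f(x)|\ge y$, where $0<y\le1$. On a logit interval of length $y$ we have $(e^{h_f/2}-1)^2\ge y^2/25$ and $p\ge p(x)/e$. Hence $y^3\le25e/m(x)$, which gives the first claim.

For $x\le1/2$, let $x'$ be the first point of $[x,1/2]$ where $m\ge70$, or $1/2$ if there is none. Then $|h_f(x')|\le1$, and (2) gives $x'/x\le280/m(x)$ if $x'>x$. The Lipschitz property and symmetry give the second claim.

On $\{m\ge70\}$ we have $h_f^2\le c(e^{h_f/2}-1)^2$, while $nP(\Gamma^21_{m<70})\le cr^2$ by (2). This bounds $nPh_f^2$. Finally, take $r^2=nH^2$ and use $\kappa(z)\le z^2/2+2(e^{z/2}-1)^2$. □

**Lemma 2.** *If $v$ is concave on an interval $I$ and $x\in I$, then*

$$v_+(x)^2\le\frac{c}{|I|}\int_Iv^2\qquad\text{and}\qquad v(x)^2\le\frac{c}{\operatorname{dist}(x,\partial I)}\int_Iv^2.$$

*Proof.* Average $v(x)\le2|v((x+z)/2)|+|v(z)|$ over $z\in I$ and apply the Cauchy–Schwarz inequality. This gives the first bound. For the second, note that if $v(x)<0$, then $v\le v(x)$ on one whole side of $x$. □

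Our probabilistic tool combines the covering bound for VC (Vapnik–Chervonenkis) classes, a local maximal inequality, and Talagrand's inequality.

**Lemma 3** (van der Vaart & Wellner, 1996, Thm. 2.6.7; Chernozhukov et al., 2014, Cor. 5.1; Bousquet, 2002). *Let $\mathcal G$ be a pointwise measurable VC-subgraph class of index at most $V_0$, with envelope $G\le b$. Suppose that $nPG^2\le A^2\sigma^2$, where $A\ge e$, and put $V=V_0\log A$. Then $\mathcal G$ contains a $\sigma$-net of size at most $e^{cV}$ for the norm $(nP\chi^2)^{1/2}$. For $t>0$, with probability at least $1-e^{-t}$,*

$$|\nu(\chi)|\le c\big[\sigma\sqrt{V+t}+b(V+t)\big]$$

*for all $\chi\in\mathcal G\cup(\mathcal G-\mathcal G)$ with $nP\chi^2\le\sigma^2$.*

Let $\mathcal R_d$ consist of the continuous $\varphi$ on $(0,1)$ such that, on each interval of some partition into at most $d$ intervals, $e^\varphi=l_1/l_2$ with $l_1,l_2$ positive and affine. Its VC index is at most $5d$. To see this, note that the sets $\{(x,z):l_1(x)>e^zl_2(x)\}$ cannot shatter five points. Sort $5d$ points by abscissa into blocks of five, and give each block an unattainable labeling. Any partition leaves some block within one interval, so the whole labeling is unattainable.

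Adding a fixed function or multiplying by a fixed indicator preserves this bound. All subclasses are pointwise measurable, because the continuous functions are separable under locally uniform convergence.

## 3 The Edges of a Polygonal Density

This section is deterministic. Let $c_0$ be a sufficiently large absolute constant; the constants $c$ of Sections 3 and 4 do not depend on it. Fix $\ell$ and $r$ with

$$\ell\ge c_0\qquad\text{and}\qquad\log(n/r^{10})\le e^\ell.\tag{3}$$

Let $\mathcal B$ be the set of polygonal densities with $nK(f_0\|f)\le r^2$ and $g(f)\le r^2/\ell$. Suppose that it is non-empty, so that $r^2\ge\ell$, and fix a reference density $f^*\in\mathcal B$. With $m=np/r^2$, put

$$B=\{m\ge\ell\},\qquad Z=\{m\le\ell^{20}\},\qquad\delta=\ell^{-8},\qquad\|v\|_A^2=n\int_{A\cap B}v^2/f_0.$$

The results of this section are needed only when $Z\ne[0,1]$, which we assume. The set $B$ is an interval, since $p$ is log-concave. By Lemma 1, every $f\in\mathcal B$ is within a factor $1.01$ of $f_0$ on $B$, and $\|f-f_0\|_B\le cr$.

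Cut $B$ into *cells* at the kinks of $f^*$, and at further points so that $\log f^*$ varies by at most $e^\ell$ on each cell. Since $1/n\le f^*\le2$ on $B$, condition (3) shows that $cr^2/\ell$ cells suffice. Let $\mathcal T$ be the set of their endpoints, which we ignore in pointwise bounds. For $x$ in a cell $C$, define

$$a(x)=\frac{f^*(x)}{|f^{*\prime}(x)|},\qquad D(x)=\min_{\tau\in\partial C}\Big|\log\frac{f^*(x)}{f^*(\tau)}\Big|,\qquad\psi_C(x)=\frac1{|C|}+\frac1{a(x)(1+D(x))}.$$

On each cell, $a$ is either infinite or 1-Lipschitz. Also, $\int_C\psi_C\le1+2\log(1+e^\ell)\le3\ell$.

**Lemma 4.** *If $v$ is concave on an interval $I\subset B$, then on $I$,*

$$nv_+^2/f_0\le c\|v\|_I^2\,(1/|I|+1/a).\tag{4}$$

*If $I$ is a cell $C$, then $nv_+^2/f_0\le c\|v\|_C^2\psi_C$, and the same bound holds for $v_-$ where $D\ge2$.*

*Proof.* Apply Lemma 2 on a subinterval of $I$ that contains $x$ and has length $\min\{|I|,a(x)\}$. There $f^*\le2f^*(x)$ by concavity, which gives (4). This also settles the second claim where $D<2$.

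Now let $D(x)\ge2$. After an affine change of variable, $f^*(z)=z$ on $C=[\alpha,\beta]$. We must show that $v(x)^2D(x)\le cN^2$, where $N^2=\int_Cv^2\,dz/z$. If $v(x)<0$, then $v\le v(x)$ on one side of $x$, which suffices.

Otherwise, choose $z_0\in[\beta/2,\beta]$ with $|v(z_0)|\le2N$. Concavity on $[x,z_0]$ gives

$$v(x)\le2|v(z)|+8Nz/\beta\qquad(x\le z\le\beta/4).$$

Taking norms in $\mathcal L_2(dz/z)$ yields $v(x)(D(x)-\log4)^{1/2}\le4N$. □

Now take $f\in\mathcal B$ and put $u=f-f^*$. This function is concave on each cell and convex on each edge of $f$. For each cell, let

$$w_C=\Big\lceil1+\|u\|_C^2+\sum_J\|u\|_J^2\Big\rceil,$$

where the sum is over the edges $J$ of $f$ with an endpoint in the interior of $C$. Then $\sum_Cw_C\le cr^2$. On $B$, define

$$\Psi=n(f^*-f_0)^2/f_0+\sum_Cw_C\psi_C1_C,\qquad\text{so that}\quad\int_B\Psi\le cr^2\ell.$$

Note that $\Psi$ depends on $f$ only through the integers $w_C$.

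Consider an edge $J$ of $f$ that is not contained in $Z$. The first bound of (2) and its mirror image give $|J\setminus B|\le\delta|J|$. Put $J_0=\{x\in J\cap B:\Psi(x)\le\delta/|J|\}$. We call $J$

- *steep* if $a\le20|J|$ throughout $J\cap B$;
- *anchored* if it is not steep and $|J_0|<(1-2\delta)|J|$;
- *loose* otherwise.

Let $\mathcal D$ be the family of intervals $[i2^{-j},(i+2)2^{-j}]$ with integers $j\ge0$ and $0\le i<2^j$. If $|J|\le d\le1$, then $J$ lies in some $I\in\mathcal D$ with $2d\le|I|<4d$.

**Lemma 5.** *On $B$ we have $nu_+^2/f_0\le c\Psi$. For an edge $J\not\subset Z$, on $J\cap B$ we have*

$$nu_-^2/f_0\le c\Psi+c\|u\|_J^2/|J|,$$

*and the last term may be dropped if $J$ is steep. There is a family $\mathcal A\subset\mathcal D$, determined by $\Psi$ and of size at most $cr^2\ell^{17}$, such that every anchored $J$ lies in some $I\in\mathcal A$ with $|I|<4|J|$.*

*Proof.* Let $x\in J\cap C$. Lemma 4 bounds $u_+$. It also bounds $u_-$ if $D(x)\ge2$, or if $C\subset J$, since $u$ is then affine on $C$. In the remaining case $\|u\|_J^2/a(x)\le3w_C\psi_C(x)$, and we apply (4) to $-u$ on $J\cap B$. For a steep edge, use also $1/|J|\le20/a$.

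Let $\mathcal A$ consist of those $I\in\mathcal D$ for which $|\{x\in I\cap B:\Psi(x)>\delta/|I|\}|\ge\delta|I|/4$. If $J$ is anchored, then $\Psi>\delta/|J|$ on a subset of $J\cap B$ of measure at least $\delta|J|$. Hence any $I\in\mathcal D$ with $J\subset I$ and $|I|<4|J|$ belongs to $\mathcal A$. Summing a geometric series,

$$\frac\delta4|\mathcal A|\le\int_B\ \sum_{I\ni x,\ |I|>\delta/\Psi(x)}\frac1{|I|}\,dx\le\frac4\delta\int_B\Psi.\qquad\square$$

We next show that a loose edge can be deleted by extending its neighbors. The quantity $R_J$ below measures how the deletion interacts with the remaining error of $f$.

**Lemma 6.** *For each loose edge $J$ there is a function $T_J\ge0$, vanishing off $J$ and with at most two linear pieces on $J$, such that $f+T_J$ is concave and $g(f+T_J)=g(f)-1$. Put*

$$\varphi_J=\log\frac f{f+T_J},\qquad R_J=n\int_J\frac{(f+T_J-f_0)\,T_J}{f+T_J}.$$

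*Then $-1/\ell\le\varphi_J\le0$, and every set $\mathcal J$ of loose edges satisfies $\sum_{J\in\mathcal J}R_J\le c\ell^{-4}(|\mathcal J|+r^2)$.*

*Proof.* We first show that $f$ is nearly constant on $J$. A cell that meets $J_0$ has length at least $|J|/\delta$. Hence $|J|\le\delta$, there are at most two such cells, and one of them, say $C$, has $|J_0\cap C|\ge|J|/3$.

Suppose that $a\le20|J|$ throughout $J\cap C$. By symmetry, let $f^*$ increase on $C$. Then $a$ is smaller still to the left. Since $J$ is not steep, it must contain the right endpoint $\tau$ of $C$. For $x\in J\cap C$ we then have

$$a(x)(1+D(x))\le a(x)\Big(1+\log\frac{a(\tau-)}{a(x)}\Big)\le a(\tau-)\le20|J|.$$

This contradicts the definition of $J_0$. Thus $a>20|J|$ somewhere on $J\cap C$, and so $a>19|J|$ everywhere on it. It follows that $f$ varies by a factor of at most $1.1$ on $J\cap C$.

Put $y=\max_Jf$. Since $f$ is affine on $J$, we obtain $y/2\le f\le y$ there. The midpoint of $J$ lies in $B$, so concavity also gives $f_0\le4y$ on $J$.

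Let $f+T$ be the minimum of the lines of all the other edges. If $J$ is interior, this merges two kinks into one. If $J$ contains $0$ or $1$, then $f$ is already positive at that endpoint, and one kink disappears. In either case $g(f+T)=g(f)-1$, and $T=T_J$ is concave on $J$.

Put $\rho=(n|J|/y)^{1/2}\max T$. Both $\|T\|_{J_0}$ and $\|T\|_J$ are comparable to $\rho$. The function $u+T$ is concave on every cell $C'$, with $\|u+T\|_{C'}^2\le cw_{C'}(1+\rho^2)$. By Lemma 4 and the definition of $J_0$,

$$\|(u+T)_+\|_{J_0}+\|f^*-f_0\|_{J_0}\le c\sqrt\delta\,(1+\rho).\tag{5}$$

As $T\le(u+T)_++|u|$, we get $\rho\le c\sqrt\delta(1+\rho)+c\|u\|_J$. Therefore

$$\rho\le c(1+\|u\|_J).\tag{6}$$

By (5), the contribution of $J_0$ to $R_J$ is at most $c\sqrt\delta(1+\rho)\rho$. The set $J\setminus J_0$ has measure at most $2\delta|J|$. By the Cauchy–Schwarz inequality it contributes at most $c\sqrt\delta\rho(\rho+q_J)$, where $q_J^2=n\int_J(f-f_0)_+^2/f$. Since $\sum_Jq_J^2\le4nH^2(f_0,f)\le4r^2$, summation and (6) give the bound on $\sum R_J$.

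Lastly, choose $x\in J$ with $m(x)>\ell^{20}$. If $|J|\le x(1-x)/\ell^2$, then $\varphi_J$ vanishes at both ends of $J$, and the logit Lipschitz property gives $|\varphi_J|\le c/\ell^2$. Otherwise $ny|J|\ge r^2\ell^{18}/2$, and $|\varphi_J|\le2\rho(ny|J|)^{-1/2}\le c\ell^{-9}$. □

It remains to count the ways in which loose edges can occur. The ratio $n/g^5$ enters here.

**Lemma 7.** *There is a family $\mathcal W\subset\mathcal D$, independent of $f$ and of size at most $cr^2e^\ell$, with the following property. For every set $\mathcal J$ of loose edges there are $I_1,\dots,I_{k'}\in\mathcal W$, with repetitions allowed and $k'\le|\mathcal J|+r^2/\ell^4$, such that*

$$W=\ell^5\sum_{i=1}^{k'}\frac{1_{I_i}}{|I_i|}\tag{7}$$

*dominates $nf_0\varphi_J^2$ on $J$, and $nu_-^2/f_0$ on $J\cap B$, for each $J\in\mathcal J$.*

*Proof.* Let $s(I)$ be the oscillation of $f^{*\prime}$ on the interior of $I$. Call $I$ *tame* if $I\subset B$ and $n|I|^3s(I)^2\le\min_If^*$. For $x\in B$, let $\eta(x)$ be the supremum of the radii of tame intervals centered at $x$. Cells are tame, and so are subintervals of tame intervals. Thus $\eta$ is 1-Lipschitz and $\eta(x)\ge\operatorname{dist}(x,\mathcal T)$. Define

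$$\mathcal W=\{I\in\mathcal D:\ |I|\ge1/n,\text{ and }\eta(x)\le2|I|\text{ for some }x\in I\cap B\}.$$

Consider the members of a given length $d$. There are at most $c/d$ of them. There are also at most $cr^2$, since each is within $2d$ of $\mathcal T$. For a third bound, note that the $3d$-neighborhood $I'$ of a member is not tame. With at most $c$ exceptions, $I'\subset B$ and its distance from $\{0,1\}$ lies in $[z,2z)$ for some $z\in\{d,2d,4d,\dots\}$.

Such an $I'$ lies in a component of $\{z\le\min(x,1-x)\le9z\}$. On that component $f^*$ is comparable to a constant $y\le2$, and $|f^{*\prime}|\le cy/z$. The intervals $I'$ have bounded overlap, and each has $s(I')\ge c^{-1}(y/nd^3)^{1/2}$. Their number is therefore at most $c\min\{z/d,(nd^3)^{1/2}/z\}$. The sum over $z$ is at most $c(nd)^{1/4}$. Summing over dyadic $d$,

$$|\mathcal W|\le c\sum_d\min\{r^2,\,1/d,\,(nd)^{1/4}\}\le cr^2\big(1+\log_+(n/r^{10})\big)\le cr^2e^\ell.$$

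For $J\in\mathcal J$, choose $x_J\in J\cap B$ and put $d_J=\max\{1/n,\,|J|,\,\eta(x_J)/4\}$. Assign to $J$ an interval $I\in\mathcal D$ with $J\subset I$ and $2d_J\le|I|<4d_J$. Then $I\in\mathcal W$. Let $e_J$ be the larger of the suprema of the two functions to be dominated. There are three cases.

(a) If $d_J=1/n$, then $|I|e_J\le c$, because $e_J\le2n$.

(b) If $d_J=|J|$, then $|I|e_J\le c(1+\|u\|_J^2)$, by (6) and by Lemma 2 for $-u$ on $J\cap B$.

(c) If $d_J=\eta(x_J)/4$, put $J^*=[x_J-2d_J,x_J+2d_J]$. The concentric interval of radius $3d_J$ is tame. Hence, on $J^*$, the function $f^*$ varies by a bounded factor and is within $c(f^*(x_J)/nd_J)^{1/2}$ of an affine function. Thus $u$ and $u+T_J$ are within that distance of concave functions. The second bound of Lemma 2, with (6), gives $|I|e_J\le c(1+\|u\|_{J^*}^2)$.

For each distinct assigned interval $I$, retain one edge that maximizes $e_J$, and set $b_I=|I|e_J$. The edges in case (b) have disjoint interiors. In case (c), any $x\in J^*$ is within $|I|$ of $I$ and has $\eta(x)$ comparable to $|I|$, so the retained $J^*$ have bounded overlap. Hence $\sum_Ib_I\le c(|\mathcal J|+r^2)\le cr^2$. Listing each $I$ exactly $\lceil b_I/\ell^5\rceil$ times completes the proof. □

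## 4 An Oracle Inequality for the Penalized Maximum Likelihood Estimator

Call a polygonal density $f$ *irreducible* if $L(f)-L(f')\ge\ell+\sqrt\ell$ for every polygonal density $f'$ with $g(f')=g(f)-1$. Write $\epsilon(\ell)=\ell^{-1/2}\log\ell$.

**Proposition 1.** *Assume (3) and that $\mathcal B$ is non-empty. With probability at least $1-r^{-4}$, every irreducible $f\in\mathcal B$ satisfies $\nu(h_f)\le c\,\epsilon(\ell)\,r^2$.*

*Proof.* Put $k=\lceil r^2/\ell^3\rceil$ and $t=r^2\epsilon(\ell)^2$. We shall use the fact that a set of size $N$ has at most $[e(1+N/j)]^j$ multisets of size at most $j$.

*Step 1: irreducible densities have few loose edges.* Define

$$S(\varphi)=\sum_{j=1}^n\varphi(X_j)-nP(e^\varphi-1)=\nu(\varphi)-nP\kappa(\varphi).$$

For fixed $\varphi$ we have $Ee^{S(\varphi)}\le1$. Suppose that an irreducible $f\in\mathcal B$ has a set $\mathcal J$ of $k$ loose edges. Comparing $f$ with the normalization of $f+T_J$ gives

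$$\ell+\sqrt\ell\le\sum_j\varphi_J(X_j)+n\int T_J=S(\varphi_J)+R_J.$$

The $\varphi_J$ are non-zero on disjoint sets. By Lemma 6, their sum $\varphi$ therefore satisfies

$$S(\varphi)\ge k(\ell+\sqrt\ell-1).\tag{8}$$

By Lemma 7, for some $W$ of the form (7) with $k'\le k(1+1/\ell)$, this sum belongs to

$$\mathcal G_W=\{\varphi\in\mathcal R_{3k+1}:\ -G\le\varphi\le0\},\qquad G=\min\{1/\ell,\ (W/nf_0)^{1/2}\}.$$

As $|\mathcal W|\le ck\ell^3e^\ell$, there are at most $\exp[k(\ell+c\log\ell)]$ such functions $W$.

For each of them, $nPG^2\le2k\ell^5$. Apply Lemma 3 with $\sigma=\sqrt k\,\ell^{-3}$ and $b=1/\ell$. It gives a net of size at most $\exp(ck\log\ell)$. Except with probability $e^{-2k\ell}$, it also gives $|\nu(\varphi-\varphi')|\le ck$ for every $\varphi\in\mathcal G_W$ and its nearest net point $\varphi'$. Moreover,

$$nP|\kappa(\varphi)-\kappa(\varphi')|\le nP(G|\varphi-\varphi'|)\le k.$$

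Outside these exceptional events, (8) forces $S(\varphi')\ge k(\ell+\sqrt\ell-c)$ at some net point. Markov's inequality and a union bound show that, except with probability

$$e^{k(\ell+c\log\ell)}\big(e^{-2k\ell}+e^{-k(\ell+\sqrt\ell-c)}\big)\le e^{-k\sqrt\ell/2},$$

every irreducible $f\in\mathcal B$ has at most $k-1\le r^2/\ell^3$ loose edges.

*Step 2: such densities have few envelopes.* Let $f\in\mathcal B$ have at most $r^2/\ell^3$ loose edges, and take $W$ from Lemma 7 for all of them. For each anchored edge $J$, list its interval from $\mathcal A$ exactly $\lceil\|u\|_J^2/\ell\rceil$ times. This list has length at most $cr^2/\ell$. Let $W'=\ell\sum1_I/|I|$, summed over the list. By Lemmas 5 and 7,

$$nf_0h_f^2\le c(\Psi+W+W')\quad\text{off }Z,\qquad\int_B(\Psi+W+W')\le cr^2\ell^2.\tag{9}$$

We count the possible right-hand sides. The function $\Psi$ is specified by at most $cr^2/\ell$ positive integers with sum at most $cr^2$. Given $\Psi$, the function $W'$ is specified by at most $cr^2/\ell$ choices from $cr^2\ell^{17}$ intervals. The function $W$ is specified by at most $2r^2/\ell^3$ choices from $cr^2e^\ell$ intervals. In all, there are at most $\exp[c(r^2/\ell)\log\ell]\le e^t$ triples.

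Fix a triple, and consider the functions $h_f1_{m\ge\ell^{-2}}$ with $f\in\mathcal B$ satisfying (9). They have VC index at most $cr^2/\ell$. By Lemma 1 they are bounded by $b=c\log\ell$, and we may take $\sigma=cr$. Since $nP(Z)\le8r^2\ell^{20}$ by (2), they have an envelope $G\le b$ with $nPG^2\le r^2\ell^{21}$. (If $Z=[0,1]$, the single envelope $b$ serves for all of $\mathcal B$.) Apply Lemma 3 with deviation parameter $2t$ and take a union bound over the triples. Except with probability $e^{-t}$, all of these functions satisfy

$$\nu(h_f1_{m\ge\ell^{-2}})\le c(r\sqrt t+t\log\ell)\le c\,\epsilon(\ell)r^2.$$

*Step 3: the extreme ends.* Let $A=\{m<\ell^{-2}\}$. By (2), $nP(e^{\Gamma/2}1_A)\le cr^2/\ell$. Hence $E\exp[\frac12\sum_j(\Gamma1_A)(X_j)]\le e^{cr^2/\ell}$. Except with probability $e^{-t}$, every $f\in\mathcal B$ thus satisfies

$$\nu(h_f1_A)\le\sum_j(\Gamma1_A)(X_j)+nP(\Gamma1_A)\le cr^2/\ell+2t.$$

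The three exceptional probabilities sum to at most $3e^{-k(\log\ell)^2}\le(k\ell^3)^{-2}\le r^{-4}$. □

We now define the estimator. Choose numbers $\ell_1\ge\ell_2\ge\dots\ge c_0$ with $\exp(\ell_g)\ge\log(n/g^5)$ for every $g$, and put

$$\operatorname{pen}(g)=\sum_{i=1}^g\big(\ell_i+\sqrt{\ell_i}\big).\tag{10}$$

Let $\hat f_n$ be a measurable maximizer of $L(f)-\operatorname{pen}(g(f))$ over all polygonal densities. Define

$$Q(f)=nK(f_0\|f)+\operatorname{pen}(g(f)),\qquad Q_0=\min_fQ(f).$$

Both optima exist, because the parameter space of each $\mathcal F_g$ is compact and $\operatorname{pen}(g)\to\infty$. The ratio $Q_0/n$ is an index of resolvability in the sense of Barron & Cover (1991).

**Theorem 1.** *For every $n$ and every $f_0\in\mathcal C$,*

$$Q_0\le E\,Q(\hat f_n)\le\big(1+c\,\epsilon(\ell_\gamma)\big)\,Q_0,$$

*where $\gamma$ is the largest integer with $\operatorname{pen}(\gamma)\le2Q_0$. In particular, let $\operatorname{pen}(g)=\lambda_ng$ with $\lambda_n\ge\log\log n+\sqrt{\log\log n}$. Then, uniformly over $f_0\in\mathcal C$,*

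$$E\Big[K(f_0\|\hat f_n)+\frac{\lambda_ng(\hat f_n)}n\Big]=(1+o(1))\min_{g\ge1}\Big[\min_{f\in\mathcal F_g}K(f_0\|f)+\frac{\lambda_ng}n\Big].$$

*Proof.* The lower bound is immediate. Let $f^*$ minimize $Q$ and put $Y=|\nu(h_{f^*})|$. Lemma 1 gives $EY\le c\sqrt{Q_0}$, and the definition of $\hat f_n$ gives

$$Q(\hat f_n)\le Q_0+Y+\nu(h_{\hat f_n}).\tag{11}$$

For $j\ge0$, let $r_j^2=2^{j+1}Q_0$ and let $\gamma_j$ be the largest integer with $\operatorname{pen}(\gamma_j)\le r_j^2$. The pair $(\ell_{\gamma_j},r_j)$ satisfies (3), since $r_j^2\ge\gamma_j$. Its class $\mathcal B$ contains every $f$ with $Q(f)\le r_j^2$. If $Q(\hat f_n)\le r_j^2$, then $\hat f_n$ is also irreducible, by (10) and the monotonicity of the $\ell_i$. Let $\Omega_j$ be the event of Proposition 1 for this pair.

Let $j$ be the least index with $Q(\hat f_n)\le r_j^2$, and suppose that $\Omega_j$ occurs. If $j=0$, then (11) gives $Q(\hat f_n)\le(1+c\epsilon(\ell_\gamma))Q_0+Y$. If $j\ge1$, then $Q_0\le Q(\hat f_n)/2$ and, as $c_0$ is large, $\nu(h_{\hat f_n})\le r_j^2/8\le Q(\hat f_n)/4$. In that case (11) gives $Q(\hat f_n)\le4Y$. Therefore

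$$E\,Q(\hat f_n)\le(1+c\epsilon(\ell_\gamma))Q_0+4EY+\sum_{j\ge0}r_j^{-2}.$$

The last two terms are absorbed because $Q_0\ge\ell_\gamma$. For the linear penalty, take every $\ell_i$ equal to the solution of $\ell+\sqrt\ell=\lambda_n$. □

*Remark* 1. The linear case resolves, for concave $f_0$, the difficulties raised in Remarks 4 and 5 of Nguyen & McLachlan (2017). The same divergence appears on both sides, and the penalty has no unknown constant. The relative error tends to zero very slowly, however, and we have not evaluated $c$ or $c_0$.

## 5 Minimax Risk Results

For the upper bound in (1), we use (10) with

$$\ell_i=\max\{c_0,\ \log\log(e+n/i^5)\}.\tag{12}$$

For the lower bound, we perturb a density on geometrically spaced scales, following Gao et al. (2020) and Shen et al. (2022). Each perturbation is placed just below the level at which it could be located, as in sparse normal means estimation (Donoho et al., 1992). To obtain the exact constant, each perturbation must cost only one component.

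Let $g\ge2$ and $\ell=\log\log(n/g^5)\to\infty$, and fix $\beta\in(1/2,1)$. Put $b=\lceil g/\ell\rceil$ and $k=g-b$, so that $k\sim g-1$. Let $f_0$ be the equally weighted mixture of the triangular densities with modes $1/3+(i-1)/(3b)$, $1\le i\le b$. It is 6-Lipschitz and takes values in $[1,2]$ at these modes, where its slope drops by at least $8/b$.

A *notch* $v$ consists of one of these modes $\tau$ and a width $d_v=\ell^{-j}/b$, where $1\le j\le M=\lfloor e^\ell/(4\log\ell)\rfloor$. Its depth is

$$A_v=\big[6\beta\ell f_0(\tau)/(nd_v)\big]^{1/2}.$$

Let $l_v$ be the line through $(\tau,f_0(\tau)-A_v)$ and $(\tau+d_v,f_0(\tau+d_v))$. Put $t_v=(f_0-l_v)_+$ and $U_v=(\tau+d_v/\ell,\ \tau+d_v]$.

Since $bA_v/d_v\le c\sqrt\ell\,(g^5/n)^{1/8}\to0$, the function $t_v$ is supported in $[\tau-o(d_v),\tau+d_v]$ and is at most $A_v=o(1)$. The sets $U_v$ are disjoint. Uniformly in $v$,

$$n\int\frac{t_v^2}{f_0}\sim n\int_{U_v}\frac{t_v^2}{f_0}\sim2\beta\ell,\qquad t_{v'}\le\frac{A_v}{\sqrt\ell}\ \text{ on }U_v\text{ for }v'\ne v.\tag{13}$$

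Form $k$ disjoint groups of $N=\lfloor M/\ell\rfloor$ notches. This is possible because $kN\le bM$, and we have $\log N\sim\ell$. For a set $\omega$ with at most one notch from each group, let $f_\omega$ be the density proportional to

$$f_0-\max_{v\in\omega}t_v=\min\{f_0,\ \min_{v\in\omega}l_v\}.$$

Each line adds at most one edge, so $f_\omega\in\mathcal F_g$. We can now prove our main result.

**Theorem 2.** *(i) Formula (1) holds uniformly over $g\ge2$ as $n/g^5\to\infty$. The estimator $\hat f_n$ defined by (10) and (12), which does not depend on $g$, attains it.*

*(ii) The same estimator satisfies $\sup_{f_0\in\mathcal C}E\,K(f_0\|\hat f_n)\le cn^{-4/5}$. If $n\to\infty$ while $n/g^5$ stays bounded, then the minimax risk over $\mathcal F_g$ has order $n^{-4/5}$.*

*Proof.* *Upper bound in (i).* For $i\le g$ we have $0\le\ell_i-\ell_g\le5\log(g/i)$, and the average of $\log(g/i)$ is at most one. Hence

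$$g\ell_g\le\operatorname{pen}(g)\le g\big(\ell_g+5+\sqrt{\ell_g+5}\big).\tag{14}$$

If the true density lies in $\mathcal F_g$, then $Q_0\le\operatorname{pen}(g)$. Since $\ell_{3g}\sim\ell_g\to\infty$, (14) gives $\gamma<3g$ eventually, so $\epsilon(\ell_\gamma)\to0$. By Theorem 1, $n$ times the risk is at most

$$(1+o(1))\operatorname{pen}(g)-\operatorname{pen}(1)\le(1+o(1))(g-1)\ell_g.$$

*Lower bound in (i).* Draw $\omega$ by choosing one notch uniformly and independently from each group. Write $K(f\|\tilde f)=\int\Delta(f,\tilde f)$, where $\Delta(y,z)=y\log(y/z)-y+z\ge0$. It suffices to show that the union of the $U_v$ in any one group contributes at least $(\beta-o(1))\ell/n$ to the Bayes risk.

Condition on the notches $\omega'$ chosen in the other groups. For $v$ in the given group, write $f_v=f_{\omega'\cup\{v\}}$. Let $P_v$ and $P'$ be the laws of the sample under $f_v$ and $f_{\omega'}$. We have

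$$\frac{f_v}{f_{\omega'}}=\frac{1-z_v}{1-\int z_vf_{\omega'}},\qquad\text{where }0\le z_v\le(1+o(1))\frac{t_v}{f_0}.$$

By (13), under $P_v$ the variable $\log(dP_v/dP')$ has mean at most $(\beta+o(1))\ell$ and variance $O(\ell)$. Let $\Pi_v$ be the posterior probability of $v$. For fixed $\zeta>0$, at most $1/\zeta$ of the $\Pi_v$ exceed $\zeta$. Thus, for $\beta<\beta'<1$, Chebyshev's inequality and a change of measure give

$$\frac1N\sum_vP_v(\Pi_v>\zeta)\le o(1)+\frac{e^{\beta'\ell}}N\sum_vP'(\Pi_v>\zeta)\le o(1)+\frac{e^{\beta'\ell}}{\zeta N}\to0.\tag{15}$$

The posterior expectation of $\Delta$ is minimized pointwise by $\bar f=\sum_v\Pi_vf_v$. The normalizing constants of the $f_v$ tend to one, and they differ by at most $\max_{v'}\int t_{v'}\le cn^{-1/2}=o(A_v)$. By (13), we therefore have $\bar f-f_v=(1-\Pi_v)t_v+o(A_v)$ on $U_v$. Hence

$$n\int_{U_v}\Delta(f_v,\bar f)=\big[(1-\Pi_v)^2+o(1)\big]\beta\ell.$$

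All errors are uniform in $\omega'$ and $v$. Apply (15), sum over the $k$ groups, and let $\beta\uparrow1$.

*Part (ii).* For the lower bound, apply (i) to the submodel with $\lfloor\zeta n^{1/5}\rfloor$ components, where $\zeta$ is a small constant.

For the upper bound we use a standard interpolation. Let $f_0\in\mathcal C$ and $q=\lceil n^{1/5}\rceil$. On $[2^{-i-1},2^{-i}]$, $i\ge1$, the density is comparable to a constant $y_i\le2$, and $|f_0'|\le cy_i2^i$. With $q_i=\lceil q2^{-i/8}\rceil$, cut this interval into at most $2q_i$ pieces, each with length at most $2^{-i}/q_i$ and slope oscillation at most $cy_i2^i/q_i$. Linear interpolation then has error at most $cy_i/q_i^2$, and contributes at most $c2^{-i/2}q^{-4}$ to $H^2$.

Do this near both ends for $i\le4\log_2q$, and use single chords on the two remaining intervals, which have mass at most $cq^{-4}$. After normalization we obtain a density $f$ with $g(f)\le cq$ and $H^2(f_0,f)\le cq^{-4}$. Lemma 1 and (14) give $Q_0\le cn^{1/5}$, and Theorem 1 completes the proof. □

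*Remark* 2. The lower bound argument also applies to $H^2$, with the posterior mean of $f_v^{1/2}$ in place of $\bar f$, and it gives half of (1). As $H^2\le K$, the squared Hellinger minimax risk is asymptotically between one half of (1) and (1). We do not determine its exact constant.

*Remark* 3. As printed, Theorem 3 of Nguyen & McLachlan (2017) would give a squared Hellinger risk of $O(1/n)$ uniformly over $\mathcal F_2$, which Remark 2 excludes. The discrepancy lies in the value reported there for $\delta_g$. For fixed $g$, its defining equation gives $\delta_g^2$ of order $n^{-4/5}$.

## 6 Selection of the Number of Components

We finish by showing that the linear penalty of Theorem 1 cannot be reduced by any constant factor. Let $\hat g_n=g(\hat f_n)$, where $\operatorname{pen}(g)=\lambda_ng$ and $\lambda_n>0$.

**Theorem 3.** *Fix a polygonal density $f_0$, and put $g_0=g(f_0)$ and $\ell=\log\log n$.*

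*(i) If $\ell+\sqrt\ell\le\lambda_n=o(n)$, then $\hat g_n=g_0$ with probability tending to one.*

*(ii) For every fixed $g\ge g_0$, in probability,*

$$\frac{\max_{f\in\mathcal F_g}L(f)-L(f_0)}{\log\log n}\longrightarrow g-g_0.$$

*(iii) If $\limsup\lambda_n/\ell<1$, then $\hat g_n\to\infty$ in probability.*

*Proof.* (i) By compactness, $K(f_0\|f)$ is bounded away from zero over $g(f)<g_0$. Hence, for large $n$, we have $Q_0=\lambda_ng_0$, and $Q(f)\ge Q_0+\lambda_n$ whenever $g(f)\ne g_0$. Theorem 1 and Markov's inequality give $Q(\hat f_n)/Q_0\to1$ in probability, which proves the claim.

(ii) Take $\lambda_n=\ell+\sqrt\ell$. Part (i) and Proposition 1, with $r^2=2\lambda_ng_0$, give $L(\hat f_n)-L(f_0)\le o_P(\ell)$. By the definition of $\hat f_n$,

$$\max_{f\in\mathcal F_g}L(f)-L(f_0)\le\lambda_n(g-g_0)+o_P(\ell).$$

For the reverse bound, let $k=g-g_0\ge1$. After a reflection if necessary, there is a point $\tau$ with $f_0(\tau)>0$ that is either an interior kink or $0$. Build $k$ groups of notches at $\tau$ as in Section 5, with $b=1$ and the present $f_0$ and $\ell$. For large $n$, (13) holds, $f_\omega\in\mathcal F_g$, and $A_v\le n^{-1/3}$.

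The variables $\xi_v=-\nu(t_v1_{U_v}/f_0)$ have variances $(2\beta+o(1))\ell$. Their correlations are negative and tend to zero. By the Berry–Esseen theorem, each event $\{\xi_v\ge2\beta\ell\}$ has probability $e^{-(\beta+o(1))\ell}$. By its bivariate form and Slepian's inequality, the covariance of two such indicators is at most $O(n^{-1/3})$. Since $\log N\sim\ell$, Chebyshev's inequality shows that, with probability tending to one, each group contains a notch with $\xi_v\ge2\beta\ell$.

For $\omega$ with one notch from each group, put $\varphi_\omega=\log(1-\max_{v\in\omega}t_v/f_0)$. By (13), $nP\kappa(\varphi_\omega)=(k\beta+o(1))\ell$. The remainder

$$\chi_\omega=\varphi_\omega+\sum_{v\in\omega}t_v1_{U_v}/f_0$$

is $O(n^{-1/3})$ and satisfies $nP\chi_\omega^2=o(\ell)$. Bernstein's inequality over the $N^k\le e^{k\ell}$ choices gives $\max_\omega|\nu(\chi_\omega)|=o_P(\ell)$. Thus, uniformly in $\omega$,

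$$L(f_\omega)-L(f_0)\ge S(\varphi_\omega)=\sum_{v\in\omega}\xi_v-k\beta\ell+o_P(\ell).$$

The maximum is at least $k\beta\ell+o_P(\ell)$. Let $\beta\uparrow1$.

(iii) Fix any $g\ge g_0$. By (ii), the best criterion value over $\mathcal F_g$ is at most $L(f_0)+(g-g_0)\ell+o_P(\ell)$. For a fixed $g'>g$, the best value over $\mathcal F_{g'}$ is at least $L(f_0)+g'(\ell-\lambda_n)-g_0\ell+o_P(\ell)$. If $g'$ is large enough, the latter is larger with probability tending to one, and then $\hat g_n>g$. □

*Remark* 4. Hartigan (1985) showed that the likelihood ratio for normal mixtures diverges when the location is unbounded. Here the parameter space is compact and the densities are bounded by 2. The divergence comes instead from the roughly $\log n$ scales at which a surplus component can cut a corner of $f_0$.
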